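# Minimax Analysis of Information-Theoretic Bounds for Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound of Wang & Mao (2023) for unsupervised domain adaptation (UDA) contains a mutual information term that depends on the algorithm and on the unlabelled target sample. This paper asks how small an accurate algorithm can make that term, and how many target points it needs to do so. For classes of VC dimension $d$, and already for halfspaces, the worst-case answer is all-or-nothing. Suppose the excess source risk must be at most $\varepsilon$ and the KL divergence in the bound is at most $\kappa\le1$. Then the term is unbounded for every algorithm until the target sample size reaches order $(d/\varepsilon)e^{\Theta(\kappa/\varepsilon)}$. Beyond that size, its optimum is $\Theta(d/(n\varepsilon))$ for $n$ source points, and pseudo-labelling attains it. If only the opposite KL divergence is bounded and $\kappa>8\varepsilon$, no target sample is large enough. We deduce the minimax value of the algorithm-dependent part of the bound up to universal constants. We also show that the variant with lautum information is minimax optimal without any target data.

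## 1 Introduction

In *unsupervised domain adaptation (UDA)*, a learner receives $n$ labelled examples from a source distribution $\mu$ and $m$ unlabelled examples from a target distribution $\mu'$, and returns a predictor $W$.

Wang & Mao (2023) bound the expected target risk by the sum of the empirical source risk, an information term, and a KL divergence between the domains. The information term is built from $I^{X'_j}(W;Z_i)$, the information that $W$ carries about one source example when one target point is known. They remark that this term should shrink as either sample grows. An algorithm that ignores its data makes the term zero, so the remark is of interest only for accurate algorithms. This raises a question: *how much unlabelled target data does an accurate algorithm need before the term can be small?*

We answer it by optimizing the bound over all algorithms. Consider its algorithm-dependent part, namely empirical source risk plus information term, minus the best source risk in a class of VC dimension $d$. For halfspaces, and in the worst case over classes, the minimax value has the following order, capped at 1.

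| Information term | Condition on the domains ($\kappa\le1$) | Minimax value |
|---|---|---|
| mutual information | $\mathrm{D_{KL}}(\mu\Vert\mu')\le\kappa$ | $\sqrt{d/n}+d/m+\kappa/\log(e+\kappa m/d)$ |
| mutual information | $\mathrm{D_{KL}}(\mu'\Vert\mu)\le\kappa$ | $\sqrt{d/n}+d/m+\kappa$ |
| minimum of mutual and lautum information | either, or none | $\sqrt{d/n}$ |

Thus the mutual information bound certifies the statistical rate $\sqrt{d/n}$ only when $m$ reaches order $\sqrt{dn}\,e^{\Theta(\kappa\sqrt{n/d})}$.

The lower bounds come from the following obstruction. On a suitable domain, a predictor with bounded information can change its label only at target points. The target sample therefore sets the resolution of the predictor, however many labels are available. The matching algorithm trains on the source by Gibbs sampling at several scales, pseudo-labels the target sample, and retrains on the pseudo-labels alone.

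## 2 Related Work

**Domain Adaptation** Most adaptation bounds do not depend on the algorithm (Ben-David et al., 2010; Nguyen et al., 2022; Wang & Mao, 2024). Wu et al. (2020) and Wang & Mao (2023) obtain algorithm-dependent ones from the framework of Russo & Zou (2016), Xu & Raginsky (2017), Bu et al. (2019) and Negrea et al. (2019). We know of no earlier work on the best value of these bounds as a function of the unlabelled sample size and the shift.

**Information Complexity of VC Classes** For proper consistent learners, $I(W;S)$ can be forced to grow with the domain size (Bassily et al., 2018; Nachum et al., 2018). Livni & Moran (2020) prove a PAC-Bayes analogue for arbitrary learners of thresholds. Conversely, a known marginal or an empirical cover gives information $O(d\log n)$, and hence the rate $\sqrt{d\log n/n}$ (Xu & Raginsky, 2017; Bassily et al., 2018). Conditioning on a supersample avoids the obstruction (Steinke & Zakynthinou, 2020), and Hanneke & Wang (2026) obtain evaluated conditional mutual information $O(d)$ in the realizable case. Our results use no supersample. The upper bounds are agnostic and lose no logarithm. The lower bounds concern a single example's information and allow improper learners with unlabelled data.

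**Learning with Public Data** The closest results concern privacy. Building on Beimel et al. (2013), Alon et al. (2019a) show that $O(d\log(1/\varepsilon)/\varepsilon)$ public unlabelled points from the same distribution suffice for private learning. They also show that $\Omega(1/\varepsilon)$ are necessary when the Littlestone dimension is infinite. Hopkins et al. (2022) remove the logarithm and allow a small shift. Privacy lower bounds do not apply directly here, since an algorithm with bounded individual-sample information need not be private. A sample size exponential in $\kappa/\varepsilon$ also arises in approximate rejection sampling (Block & Polyanskiy, 2023).

**Techniques** Our sampler is a nested logit model (McFadden, 1978), close to the multilevel entropic regularization of Asadi & Abbe (2020). They work with a chained bound, whereas we control the unchained information. Retraining on pseudo-labels to limit leakage appears in Papernot et al. (2017). The Ramsey step in Theorem 5.1 follows Alon et al. (2019b) and Livni & Moran (2020). Theorem 5.2 is a standard fingerprinting argument (Dwork et al., 2015; Livni, 2023).

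## 3 Preliminary

Labels are binary, the loss is the 0-1 loss, and logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. To avoid measurability questions, the comparison class $\mathcal H$ is countable.

Let $\mu$ and $\mu'$ have input marginals $P_X$ and $P_{X'}$. The samples $S=(Z_i)_{i\le n}\sim\mu^{\otimes n}$, with $Z_i=(X_i,Y_i)$, and $S'=(X'_j)_{j\le m}\sim P_{X'}^{\otimes m}$ are independent, and $n,m,d\ge1$. An algorithm is a kernel $P_{W|S,S'}$. Its output defines a classifier $f_W$, which need not lie in $\mathcal H$. Write $R_\mu$ and $R_S$ for population and empirical risk, and set
$$R^*_\mu=\inf_{h\in\mathcal H}R_\mu(h),\qquad \mathrm{Exc}=\mathbb E R_\mu(W)-R^*_\mu .$$

**Definition 3.1 (Information Terms).** Let $I^{x}(W;Z_i)$ be the mutual information given $X'_j=x$. Let $L^{x}(W;Z_i)$ be the corresponding lautum information, in which the two arguments of the KL divergence are exchanged (Palomar & Verdú, 2008). Define
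$$\mathsf G_I=\frac1{nm}\sum_{j=1}^m\sum_{i=1}^n\mathbb E_{X'_j}\sqrt{\tfrac12 I^{X'_j}(W;Z_i)} .$$
Define $\mathsf G_{\min}$ likewise, with $\min\{I^{X'_j},L^{X'_j}\}$ in place of $I^{X'_j}$.

Theorem 5.1 and Corollary 5.1 of Wang & Mao (2023) give
$$\mathbb E R_{\mu'}(W)\le \mathbb E R_S(W)+\mathsf G_I+\sqrt{\tfrac12\mathrm{D_{KL}}(\mu\Vert\mu')},\tag{1}$$
$$\mathbb E R_{\mu'}(W)\le \mathbb E R_S(W)+\mathsf G_{\min}+\sqrt{\tfrac12\min\{\mathrm{D_{KL}}(\mu\Vert\mu'),\mathrm{D_{KL}}(\mu'\Vert\mu)\}}.\tag{2}$$
If $\varphi$ takes values in an interval of length $\ell$, Pinsker's inequality applied conditionally on $X'_j$ gives
$$\Big|\frac1n\sum_i\mathbb E\varphi(W,Z_i)-\mathbb E_{P_W\otimes\mu}\varphi\Big|\le \ell\,\mathsf G_{\min}\le\ell\,\mathsf G_I.\tag{3}$$

**Definition 3.2 (Shift Classes).** For $\kappa\in[0,1]$, let $\mathcal P^{\to}$ contain the pairs with $\mathrm{D_{KL}}(\mu\Vert\mu')\le\kappa$, and let $\mathcal P^{\leftarrow}$ contain those with $\mathrm{D_{KL}}(\mu'\Vert\mu)\le\kappa$. Their *resolutions* are
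$$\Psi^{\to}=\frac dm+\frac{\kappa}{\log(e+\kappa m/d)},\qquad \Psi^{\leftarrow}=\frac dm+\kappa .$$
A statement about $(\mathcal P,\Psi)$ applies to either choice of arrow.

**Definition 3.3 (Minimax Values).** For $\mathsf G\in\{\mathsf G_I,\mathsf G_{\min}\}$, with infima over all algorithms,
$$\mathsf G^*(\varepsilon)=\inf\Big\{\sup_{\mathcal P}\mathsf G:\ \sup_{\mathcal P}\mathrm{Exc}\le\varepsilon\Big\},\qquad 
\mathsf V(\mathsf G)=\inf\,\sup_{\mathcal P}\big[\mathbb E R_S(W)+\mathsf G-R^*_\mu\big].$$

By Eq. (3), the bracket lies between $\mathrm{Exc}$ and $\mathrm{Exc}+2\mathsf G$.

**Definition 3.4 (Alternating Class).** $\mathcal H$ is *$d$-alternating* if there are arbitrarily long sequences of distinct points on which it realizes every labelling that starts with 0 and changes value at most $d$ times.

**Remark 3.1.** Such a class has VC dimension at least $d$. Halfspaces in $\mathbb R^d$ with rational coefficients have VC dimension $d+1$ and are $d$-alternating, as the points $(t,t^2,\dots,t^d)$, $t\in\mathbb N$, show. Every class of infinite Littlestone dimension is 1-alternating, by a theorem of Shelah (see Alon et al., 2019b).

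## 4 Upper Bounds for the Information Term

In this section $\mathcal H$ has VC dimension at most $d$, and outputs are identified with classifiers.

### 4.1 Upper Bounds via Nested Gibbs Sampling

Fix a finite rooted tree whose leaves all have depth $J$ and carry classifiers, and fix $\beta_1,\dots,\beta_J>0$. Given a sample $s$, let $V_s(a)=R_s(a)$ at a leaf $a$. At a node $a$ of depth $j-1$, let
$$V_s(a)=-\frac1{\beta_j}\log\sum_{b\text{ child of }a}e^{-\beta_jV_s(b)},\qquad p_s(b|a)=e^{\beta_j(V_s(a)-V_s(b))}.$$
The *nested Gibbs sampler* walks from the root $A_0$ to a leaf $A_J$ with transitions $p_S$.

**Lemma 4.1.** *Let $N_j$ be the number of nodes at depth $j$. Suppose that any two leaves with a common ancestor at depth $j-1$ disagree with $P_X$-probability at most $v_j$. If $\sum_j\beta_j\le n/2$, then*
$$\mathbb E R_S(A_J)\le\min_{\text{leaves }a}R_\mu(a)+\sum_j\frac{\log N_j}{\beta_j},\qquad I(A_J;S)\le\frac{16}n\Big(\sum_j\beta_j\sqrt{v_j}\Big)^2 .$$

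We build the tree from $O(d/\varepsilon)$ source inputs and run the sampler on the remaining examples. The inputs that build the tree may have arbitrarily large mutual information with the output. Their lautum information is at most $\log2$ if each is used only with probability $1/2$.

**Theorem 4.1.** *Let $0<\varepsilon\le1$ and $n\ge48d/\varepsilon^2$. There is an algorithm that ignores $S'$ and satisfies, for every $\mu$,*
$$\mathrm{Exc}\le C\varepsilon,\qquad \mathsf G_{\min}\le \frac{Cd}{n\varepsilon}.$$

### 4.2 Upper Bounds via Pseudo-Labelling

To control $\mathsf G_I$, we label target points with the classifier of Theorem 4.1 and fit a new classifier to these pseudo-labels. Given $S'$, the new output has finitely many possible values, which limits what it can reveal about the inputs that built the tree.

**Theorem 4.2.** *Let $0<\varepsilon\le1$ and $n\ge48d/\varepsilon^2$. There is an algorithm, depending neither on $\kappa$ nor on the direction of the divergence, such that*
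$$\mathsf G_I\le\frac{Cd}{n\varepsilon}\ \text{ for all }(\mu,\mu'),\qquad \mathrm{Exc}\le C(\varepsilon+\Psi)\ \text{ on }\mathcal P .$$

**Remark 4.1.** The algorithm may use about $de^{1/\varepsilon}$ target points, so its output can carry order $d/\varepsilon$ nats. This is affordable because $\mathsf G_I$ averages square roots over individual examples, and the extra information concerns only $O(d/\varepsilon)$ of them.

## 5 Lower Bounds for the Information Term and Applications

### 5.1 Lower Bounds

Let $\mathrm{kl}$ denote the KL divergence between Bernoulli laws.

**Theorem 5.1.** *Let $\mathcal H$ be $d$-alternating, and fix $n,m$ and $\eta,\theta\in[0,1]$. For every algorithm there is a sequence of finitely supported pairs $(\mu_N,\mu'_N)$ with the following properties.*

1. *Both distributions are labelled by the same $h_N\in\mathcal H$.*
2. *$\mathrm{D_{KL}}(\mu_N\Vert\mu'_N)=\mathrm{kl}(\eta\Vert\theta)$ and $\mathrm{D_{KL}}(\mu'_N\Vert\mu_N)=\mathrm{kl}(\theta\Vert\eta)$.*
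3. *If $\mathsf G_I$ is bounded along the sequence, then*
$$\liminf_{N\to\infty}\mathbb E R_{\mu_N}(W)\ge\frac\eta2\int_0^1\Big(1-\frac{\theta s}d\Big)^m\,\mathrm ds .$$

The right side does not depend on $n$. The proof uses a truncated Hilbert transform of the predictor, which is small at a typical point but large at a jump. A jump at a source example therefore reveals where that example is.

**Corollary 5.1.** *If $\mathcal H$ is $d$-alternating, every algorithm with $\sup_{\mathcal P}\mathsf G_I<\infty$ has $\sup_{\mathcal P}\mathrm{Exc}\ge\frac18\min\{1,\Psi\}$.*

The constant in Theorem 5.1 cannot be improved in general.

**Corollary 5.2.** *For thresholds on the line and $\kappa=0$, the infimum of $\sup_{\mathcal P}\mathrm{Exc}$ over algorithms with $\sup_{\mathcal P}\mathsf G_I<\infty$ converges to $\frac1{2(m+1)}$ as $n\to\infty$.*

The next bound holds however much target data is available.

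**Theorem 5.2.** *Let $\mathcal H$ shatter $d$ points and let $0<\varepsilon\le1/120$. If an algorithm has $\mathrm{Exc}\le\varepsilon$ whenever $\mu=\mu'$, then $\varepsilon\ge\frac1{80}\sqrt{d/n}$, and $\mathsf G_{\min}\ge\frac d{300n\varepsilon}$ for some $\mu=\mu'$.*

### 5.2 The Value of Unlabelled Target Data

Combining these bounds gives the main result.

**Theorem 5.3.** *Let $\mathcal H$ be $d$-alternating with VC dimension at most $2d$. For all $n,m\ge1$ and $\kappa\in[0,1]$,*
$$\mathsf V(\mathsf G_I)\asymp\min\Big\{1,\sqrt{d/n}+\Psi\Big\},\qquad \mathsf V(\mathsf G_{\min})\asymp\min\Big\{1,\sqrt{d/n}\Big\}.$$
*Moreover, for $C\sqrt{d/n}\le\varepsilon\le1/120$ we have $\mathsf G^*_{\min}(\varepsilon)\asymp d/(n\varepsilon)$, while*
$$\mathsf G^*_I(\varepsilon)=\infty\ \text{ if }\Psi>8\varepsilon,\qquad \mathsf G^*_I(\varepsilon)\asymp\frac d{n\varepsilon}\ \text{ if }\Psi\le c\varepsilon .$$

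**Remark 5.1.** Solving for $m$ on $\mathcal P^{\to}$ shows that $m\ge c(d/\varepsilon)e^{c\kappa/\varepsilon}$ is necessary for a bounded term, and that $m\ge C(d/\varepsilon)e^{C\kappa/\varepsilon}$ suffices for the optimal one. Further target data gains at most a constant factor. On $\mathcal P^{\leftarrow}$, no $m$ suffices once $\kappa>8\varepsilon$. So although the two KL directions are interchangeable in the last term of Eq. (2), they have different consequences for $\mathsf G_I$.

**Remark 5.2.** These results concern the part of the bound that an algorithm controls. In the complete right side of Eq. (1), the $\kappa$-dependent part of $\Psi$ is of no larger order than $\sqrt{\kappa/2}$, whereas $d/m$ can dominate everything else. The lower bounds are worst-case statements on very large finite domains, and they do not exclude convergence for a fixed pair $(\mu,\mu')$.

## 6 Conclusion

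For worst-case VC classes, unlabelled target data is necessary for an accurate algorithm to have a bounded mutual information term. The amount needed is linear in $d/\varepsilon$ without shift, exponential in $\kappa/\varepsilon$ under one KL direction, and possibly infinite under the other. Pseudo-labelling meets these limits, and the lautum variant of the bound removes them. Our algorithms are improper, and we make no claim about their computational efficiency.

# Appendix

## A Prerequisite Lemmas

We use the Donsker–Varadhan (DV) inequality $\mathrm{D_{KL}}(P\Vert Q)\ge\mathbb E_Pg-\log\mathbb E_Qe^g$. We also use two consequences of the chain rule. First, $\sum_iI(W;Z_i)\le I(W;S)$ for independent examples. Second, conditioning on a variable independent of $S$ cannot decrease $I(W;S)$. Both have conditional versions.

Let $\mathcal C$ be an enumerated class, let $h\in\mathcal C$, and let $B$ consist of three consecutive blocks of $r$ inputs. For each block, take the first member of $\mathcal C$ that agrees with $h$ on it. Let $M_{\mathcal C}(B;h)$ be the majority vote of these three members. It depends on $h$ only through $h|_B$.

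**Lemma A.1.** *Let $\mathcal C$ have VC dimension at most $D$, let $r\ge D\ge1$, and let $P$ be an input distribution.*

(a) *(Sauer's lemma.) $\mathcal C$ induces at most $(er/D)^D$ labellings of $r$ points.*

(b) *(Blumer et al., 1989, applied to symmetric differences.) Let $\rho(B)=\sup\{P(h\ne h'):h,h'\in\mathcal C,\ h|_B=h'|_B\}$. For $B\sim P^{\otimes r}$, $\mathbb E\rho(B)\le C(D/r)\log(er/D)$.*

(c) *(Aden-Ali et al., 2024.) For each $h\in\mathcal C$ and $B\sim P^{\otimes3r}$, $\mathbb E\,P(M_{\mathcal C}(B;h)\ne h)\le CD/r$.*

Let $\mathcal H_3$ be the class of majority votes of three members of $\mathcal H$. If it shatters $D\ge d$ points, part (a) gives $2^D\le(eD/d)^{3d}$. Its VC dimension is therefore at most $17d$.

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 4.1

For a node $a$ at depth $j-1$ and a law $q$ on its children,
$$\mathbb E_qV_s(b)-\frac{H(q)}{\beta_j}=V_s(a)+\frac{\mathrm{D_{KL}}(q\Vert p_s(\cdot|a))}{\beta_j}.$$
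Summing down the tree, every law $q$ on paths from $a$ to a leaf satisfies
$$\mathbb E_qR_s(A_J)-\sum_{l\ge j}\frac{H_q(A_l|A_{l-1})}{\beta_l}\ge V_s(a),\tag{4}$$
with equality for the chain $p_s$. Taking $q$ to be a point mass shows that $V_s(A_0)\le R_s(a)$ for every leaf $a$. The equality case and the bound $H_q(A_l|A_{l-1})\le\log N_l$ now give the risk bound.

Put $I=I(A_J;S)$ and $I_j=I(A_j;S|A_{j-1})$. A node determines its ancestors, so $I=\sum_jI_j<\infty$.

Fix $j$. Draw $\widetilde A$ from $P_{A_J|A_{j-1}}$, independently of $(S,A_J)$ given $A_{j-1}$. Apply Eq. (4) with $s=S$, $a=A_{j-1}$ and $q=P_{A_J|A_{j-1}=a}$. Subtracting the equality case and taking expectations gives
$$\frac{I_j}{\beta_j}\le\sum_{l\ge j}\frac{H(A_l|A_{l-1})-H(A_l|A_{l-1},S)}{\beta_l}\le\mathbb E\big[R_S(\widetilde A)-R_S(A_J)\big].$$
Since $\widetilde A$ and $A_J$ have the same law, the right side equals $\mathbb E\Gamma$, where
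$$\Gamma=(R_S-R_\mu)(\widetilde A)-(R_S-R_\mu)(A_J).$$

For two fixed leaves with a common ancestor at depth $j-1$, the loss difference $\xi$ on one example satisfies $|\xi|\le1$ and $\mathbb E\xi^2\le v_j$. As $e^x\le1+x+x^2$ on $[-1,1]$, we have $\log\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le\lambda^2v_j$ for $0<\lambda\le1$. Also $I(A_J,\widetilde A;S)=I$. The DV inequality thus gives $\lambda n\,\mathbb E\Gamma\le I+n\lambda^2v_j$. Optimizing over $\lambda\in(0,1]$,
$$I_j\le\beta_j\Big(2\sqrt{v_jI/n}+I/n\Big).$$
Summing over $j$ and using $\sum_j\beta_j\le n/2$ yields $I\le4\sqrt{I/n}\sum_j\beta_j\sqrt{v_j}$, which is the claim. ∎

### B.2 Proof of Theorem 4.1

*The algorithm.* Let $J=\lceil\log_2(2/\varepsilon)\rceil$ and $k=3d2^J\le12d/\varepsilon$. For each $t\le k$, an independent fair coin selects $U_t$ from $X_{2t-1},X_{2t}$. Let $U=(U_t)_{t\le k}$ and $\bar S=(Z_i)_{i>2k}$. The size of $\bar S$ is $\bar n\ge n/2$.

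The nodes at depth $j\ge1$ are the labellings of $U_1,\dots,U_{3d2^j}$ by $\mathcal H$, and parents are obtained by restriction. The leaf $h|_U$ carries $M_{\mathcal H}(U;h)$. Run the sampler on $\bar S$ with $\beta_j=2^{j/4}d/\varepsilon$, and output the classifier $W_0\in\mathcal H_3$ at the chosen leaf. Since $\sum_j\beta_j\le9d\varepsilon^{-5/4}\le\bar n/2$, Lemma 4.1 applies conditionally on $U$.

*Information about $\bar S$.* Let $B_1,B_2,B_3$ be the blocks of $U$. For every $h\in\mathcal H$, we have $P_X(M_{\mathcal H}(U;h)\ne h)\le\sum_a\rho(B_a)$. We may therefore take $v_1=1$ and
$$v_j=\rho(U_1,\dots,U_{3d2^{j-1}})+2\sum_{a=1}^3\rho(B_a)\qquad(j\ge2).$$
Lemma A.1(b) gives $\mathbb Ev_j\le Cj2^{-j}$. By Lemma 4.1 and Minkowski's inequality,
$$\sum_{i>2k}I(W_0;Z_i)\le I(W_0;\bar S|U)\le\frac{16}{\bar n}\Big(\sum_j\beta_j\sqrt{\mathbb Ev_j}\Big)^2\le\frac{Cd^2}{n\varepsilon^2}.$$
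By Cauchy–Schwarz,
$$\frac1n\sum_{i>2k}\sqrt{I(W_0;Z_i)}\le\frac{Cd}{n\varepsilon}.\tag{5}$$

*Accuracy.* By Lemma A.1(c), the best leaf has expected risk at most $R^*_\mu+C2^{-J}$. By Lemma A.1(a),
$$\sum_j\frac{\log N_j}{\beta_j}\le\varepsilon\sum_j2^{-j/4}\log(3e2^j)\le C\varepsilon .$$
Hence $\mathbb ER_{\bar S}(W_0)\le R^*_\mu+C\varepsilon$. By Eq. (3) for $\bar S$ and Eq. (5), passing to the population risk costs at most $Cd/(n\varepsilon)\le C\varepsilon$.

*The first $2k$ examples.* The law of $W_0$ does not depend on the coins. When its coin leaves $Z_i$ unselected, $Z_i$ is independent of $W_0$. Thus $P_{W_0,Z_i}\ge\frac12P_{W_0}\otimes\mu$, and $L(W_0;Z_i)\le\log2$. These examples contribute at most $2k/n\le24d/(n\varepsilon)$ to $\mathsf G_{\min}$. Adding Eq. (5) finishes the proof. ∎

### B.3 Proof of Theorem 4.2

*The algorithm.* Compute $W_0$ as above. Let $m'=\min\{m,\lceil de^{1/\varepsilon}\rceil\}$ and $r=\lfloor m'/3\rfloor$. If $r\ge17d$, output
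$$W=M_{\mathcal H_3}(X'_1,\dots,X'_{3r};W_0).$$
Otherwise output a constant classifier.

Let $E$ be the set of inputs on which $W$ and $W_0$ disagree. Since $W_0$ is independent of $S'$, Lemma A.1(c) and (a) give
$$\mathbb E P_{X'}(E)\le Cd/m',\qquad H(W|S')\le17d/\varepsilon .\tag{6}$$
The second inequality uses $em'/(17d)\le e^{1/\varepsilon}$. Both inequalities are trivial when $r<17d$.

*Information.* For $i>2k$, data processing gives $I^{X'_j}(W;Z_i)\le I(W_0;Z_i)$, so Eq. (5) covers these examples. For the others,
$$\sum_{i\le2k}I(W;Z_i|X'_j)\le\sum_{i\le2k}I(W;Z_i|S')\le H(W|S').$$
By Jensen's inequality and Cauchy–Schwarz, their contribution to $\mathsf G_I$ is at most $n^{-1}\sqrt{2k\cdot17d/\varepsilon}\le21d/(n\varepsilon)$.

*Accuracy.* We have $\mathrm{Exc}\le C\varepsilon+\mathbb EP_X(E)$. By data processing, the divergence constraint also holds for the input marginals.

On $\mathcal P^{\to}$, the DV inequality with $g=\lambda\mathbf 1_E$ gives
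$$\lambda P_X(E)\le\kappa+e^\lambda P_{X'}(E).$$
If $m'=m$, take $e^\lambda=e+\kappa m/d$. Then Eq. (6) yields $\mathbb EP_X(E)\le C\Psi^{\to}$. If $m'<m$, take $\lambda=1/\varepsilon$. Since $d/m'\le e^{-1/\varepsilon}$, we get $\mathbb EP_X(E)\le(\kappa+C)\varepsilon$.

On $\mathcal P^{\leftarrow}$, the DV inequality with $g=-\mathbf 1_E$ gives
$$(1-e^{-1})P_X(E)\le\kappa+P_{X'}(E).$$
As $d/m'\le d/m+\varepsilon$, we get $\mathbb EP_X(E)\le C(\Psi^{\leftarrow}+\varepsilon)$. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 5.1

Let $N=2dr$ with $r\to\infty$. Throughout, $n,m,d,\eta,\theta$ and the algorithm are fixed.

*Step 1: a homogeneous domain.* Write $\phi(x)=\Pr(f_W(x)=1\mid S,S')$, viewed as a function of the $n$ labels and of $n+m+1$ inputs. Take a long sequence from Definition 3.4, ordered by index. Colour each subset of size $n+m+1$ by the values of $\lfloor N\phi\rfloor$ over all assignments of its points to the input positions and all label vectors.

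There are finitely many colours, so Ramsey's theorem gives a homogeneous subsequence of length $2N$. Identify it with $\{1,\dots,2N\}$. On distinct inputs from this set, $|\phi-p|\le1/N$ for a function $p$ that depends only on the labels and on the relative order of the inputs.

Define
$$P_X=(1-\eta)\,\mathrm{Unif}\{1,\dots,N\}+\eta\,\mathrm{Unif}\{N+1,\dots,2N\},$$
and define $P_{X'}$ with $\theta$ in place of $\eta$. Let $h_N$ start at 0 and change value between $t_a$ and $t_a+1$, where $t_a=N+(2a-1)r$ for $a=1,\dots,d$. This labelling extends to the original sequence without further changes, so $\mathcal H$ realizes it. Properties 1 and 2 follow.

Let $K=\lfloor\sqrt N\rfloor$. Let $\Omega$ be the event that all $n+m$ sample inputs lie in $(K,2N-K]$ and are more than $K$ apart. Every point has mass at most $1/N$, so $\Pr(\Omega)\to1$. On $\Omega$, the function $p(x)$ is constant on each gap between consecutive sample inputs. Define its jump at $X_i$ by $\Delta_i=p(X_i+1)-p(X_i-1)$ on $\Omega$, and put $\Delta_i=0$ elsewhere.

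*Step 2: jumps at source points cost information.* Let $\Lambda=\sum_{t\le K}1/t$. With arithmetic modulo $2N$, define
$$T(w,x)=\frac1\Lambda\sum_{t=1}^K\frac{f_w(x+t)-f_w(x-t)}t\in[-1,1].$$
This is a convolution whose Fourier multiplier has modulus $\frac2\Lambda\big|\sum_{t\le K}\sin(t\omega)/t\big|$. These sine sums are classically bounded by $\int_0^\pi\frac{\sin x}x\,\mathrm dx<2$. Parseval's identity therefore gives $\frac1{2N}\sum_xT(w,x)^2\le16/\Lambda^2$ for every $w$.

Since $P_X$ is at most twice the uniform law, $\mathbb E_X|T(w,X)|\le8/\Lambda$. By convexity,
$$\mathbb E_X\Lambda^{|T(w,X)|}\le1+\Lambda\,\mathbb E_X|T(w,X)|\le9 .$$
Put $\alpha=\mathbb E\big[|T(W,X_i)|\,\big|\,X'_j\big]\in[0,1]$. Given $X'_j$, the input $X_i$ still has law $P_X$. The DV inequality with $g=|T|\log\Lambda$ gives $I^{X'_j}(W;Z_i)\ge\alpha\log\Lambda-\log9$. Hence
$$\alpha\le\sqrt\alpha\le\frac{\sqrt{I^{X'_j}(W;Z_i)}+2}{\sqrt{\log\Lambda}} .$$
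On $\Omega$, the points $X_i\pm t$ with $1\le t\le K$ lie in the two gaps adjacent to $X_i$. So $\mathbb E[T(W,X_i)\mid S,S']$ is within $2/N$ of $\Delta_i$. Averaging over $X'_j$ and $j$, and summing over $i$,
$$\sum_i\mathbb E|\Delta_i|\le\frac{2n}N+\frac{n(\sqrt2\,\mathsf G_I+2)}{\sqrt{\log\Lambda}} .\tag{7}$$
If $\mathsf G_I$ stays bounded, the right side tends to zero.

*Step 3: the remaining error.* For $a\le d$ and $u\le r$, pair $x^-=t_a+1-u$ with $x^+=t_a+u$. These pairs partition $\{N+1,\dots,2N\}$, and the two points of a pair have opposite labels. Given the samples, their error probabilities sum to at least $1-|\phi(x^+)-\phi(x^-)|$.

The interval $[x^-,x^+]$ contains no target point with probability $(1-\theta u/(dr))^m$. Suppose this happens, $\Omega$ holds, and neither endpoint is a source input. Then
$$|\phi(x^+)-\phi(x^-)|\le\sum_i|\Delta_i|+2/N .$$
The last two conditions fail with probability $o(1)$. By Eq. (7), the expected number of errors on the pair is at least $(1-\theta u/(dr))^m-o(1)$, uniformly over pairs. Each point has source mass $\eta/N$, so
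$$\mathbb ER_{\mu_N}(W)\ge\frac{\eta}{2r}\sum_{u=1}^r\Big(1-\frac{\theta u}{dr}\Big)^m-o(1).$$
The Riemann sum converges to the stated integral. ∎

### C.2 Proof of Corollary 5.1

Let $u=d/m$. If $\theta\le u$, Bernoulli's inequality shows that the bound in Theorem 5.1 is at least $\eta/4$. Taking $\eta=\theta=\min\{1,u\}$ gives $\min\{1,u\}/4$ with no shift. This settles the case $u\ge1$, so assume $u<1$.

For $\mathcal P^{\to}$, let $\eta=\kappa/\log(e+\kappa/u)\le\kappa$. If $\eta>u$, take $\theta=u$. This choice is admissible because $\mathrm{kl}(\eta\Vert u)\le\eta\log(\eta/u)\le\kappa$. Whether or not $\eta>u$, we obtain the bound $\max\{u,\eta\}/4\ge\Psi^{\to}/8$.

For $\mathcal P^{\leftarrow}$, take $\theta=0$ and $\eta=\kappa/2$. Then $\mathrm{kl}(0\Vert\eta)=-\log(1-\kappa/2)\le\kappa$, and Theorem 5.1 gives $\kappa/4$. Finally, $\max\{u,\kappa\}/4\ge\Psi^{\leftarrow}/8$. ∎

### C.3 Proof of Corollary 5.2

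The lower bound is Theorem 5.1 with $d=\eta=\theta=1$.

For the upper bound, minimize $R_S$ over the two constant classifiers and the classifiers $\mathbf 1\{x>X'_j\}$ and $\mathbf 1\{x\ge X'_j\}$, $j\le m$. Then $H(W|S')\le\log(2m+2)$, so $\mathsf G_I\le\sqrt{\log(2m+2)/(2n)}$.

Let $F$ be the distribution function of $X$, and write $X'_j=F^{-1}(Q_j)$ with independent uniform $Q_j$. Fix $h=\mathbf 1\{x>t\}$, and let $\delta$ be the distance from $F(t)$ to $\{0,1,Q_1,\dots,Q_m\}$. Some listed classifier disagrees with $h$ with probability at most $\delta$. Indeed, if the nearest point is $Q_j$, use $\mathbf 1\{x\ge X'_j\}$ when $Q_j>F(t)$ and $\mathbf 1\{x>X'_j\}$ otherwise. If it is 0 or 1, use a constant. Moreover,
$$\mathbb E\delta\le\int_0^{1/2}(1-2s)^m\,\mathrm ds=\frac1{2(m+1)} .$$
By Eq. (3), $\mathrm{Exc}\le\frac1{2(m+1)}+\mathsf G_I$. ∎

### C.4 Proof of Theorem 5.2

Let $X$ be uniform on shattered points $x_1,\dots,x_d$. Put $\sigma=2Y-1$ and $b=60\varepsilon\le1/2$, and let $\mathbb E[\sigma|X=x_a]=\vartheta_a\in[-b,b]$. The law of $S'$ does not depend on $\vartheta$.

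Put $s_a(w)=2f_w(x_a)-1$ and $\psi_a(\vartheta)=\mathbb E_\vartheta s_a(W)$. The score
$$\xi_a(z)=\mathbf 1\{x=x_a\}\frac{\sigma}{1+\sigma\vartheta_a}$$
has mean zero and variance at most $4/(3d)$. Differentiating the likelihood gives $\partial_a\psi_a=\sum_i\mathbb E[s_a(W)\xi_a(Z_i)]$. Apply Cauchy–Schwarz, and apply Eq. (3) to $\varphi=\sum_as_a\xi_a\in[-2,2]$. This yields
$$\partial_a\psi_a\le\sqrt{4n/(3d)},\qquad\sum_a\partial_a\psi_a\le4n\,\mathsf G_{\min}.\tag{8}$$

Now draw the $\vartheta_a$ independently from the density $\pi(t)=\frac{15}{16b}(1-t^2/b^2)^2$ on $[-b,b]$. For $\zeta(t)=-\pi'(t)/\pi(t)=4t/(b^2-t^2)$, direct integration gives
$$\mathbb E|\zeta(\vartheta_a)|=\frac{15}{8b},\qquad\mathbb E\frac{\zeta(\vartheta_a)^2}{|\vartheta_a|}=\frac{15}{b^3}.$$
Let $e_a=\Pr_\vartheta(s_a(W)\ne\operatorname{sign}\vartheta_a)$. Accuracy implies $\frac1d\sum_a|\vartheta_a|e_a\le\varepsilon$. Integration by parts and Cauchy–Schwarz give
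$$\frac1d\sum_a\mathbb E\,\partial_a\psi_a=\frac1d\sum_a\mathbb E\big[(1-2e_a)|\zeta(\vartheta_a)|\big]\ge\frac{15}{8b}-2\sqrt{\frac{15\varepsilon}{b^3}}=\frac7{480\varepsilon}.$$
Comparing with the two inequalities in Eq. (8) proves both claims. ∎

### C.5 Proof of Theorem 5.3

Replacing $d$ by $2d$ changes $\Psi$ by at most a factor of 2, so Theorems 4.1 and 4.2 apply with adjusted constants.

A constant classifier shows that $\mathsf V\le1$. When $n\ge96d$, use those theorems with $\varepsilon=\sqrt{96d/n}$. The bracket in Definition 3.3 is at most $\mathrm{Exc}+2\mathsf G$, which gives both upper bounds on $\mathsf V$.

The bracket is also at least $\mathrm{Exc}$. Since $\mathcal P$ contains all pairs with $\mu=\mu'$, Theorem 5.2 gives $\mathsf V\ge\min\{\frac1{120},\frac1{80}\sqrt{d/n}\}$ for both information terms. If the bracket for $\mathsf G_I$ is bounded on $\mathcal P$, then so is $\mathsf G_I$. Corollary 5.1 therefore gives $\mathsf V(\mathsf G_I)\ge\frac18\min\{1,\Psi\}$.

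For $\mathsf G^*$, the upper bounds follow from Theorems 4.1 and 4.2 with $\varepsilon$ replaced by a small constant multiple of $\varepsilon$. The lower bound of order $d/(n\varepsilon)$ is Theorem 5.2. If $\Psi>8\varepsilon$, then $\frac18\min\{1,\Psi\}>\varepsilon$, and Corollary 5.1 gives $\mathsf G^*_I(\varepsilon)=\infty$. ∎
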